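# Why Stop at Linear? Deterministic Forms of the Label Trick for Deep Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The label trick trains a graph neural network (GNN) by revealing each training label as an input with probability $\alpha$ and predicting the others. Wang et al. (2022) showed that, for a linear model under squared loss, the expected objective is a self-excluded loss plus $\rho=(1-\alpha)/\alpha$ times a graph-dependent penalty. We extend this reduction to smooth nonlinear networks of any depth, under cross-entropy as well as squared loss. The linear identity turns out to be the first two terms of an expansion in $\rho$ whose coefficients are explicit and deterministic. With mean aggregation and degrees at least $d$, keeping $k$ terms leaves an error of $O((\rho/d)^k)$ per node, independently of graph size and network width. Both the rate and the constant in our bound are optimal. For standard analytic activations, a rearrangement of the expansion converges geometrically to the exact objective for every $\alpha$, with no condition on the degrees. We also determine the cross-entropy penalty of linear models up to a factor $1+O(1/d)$, and give a deterministic surrogate for deep ReLU networks, where the penalty can be negative.

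## 1 Introduction

In node property prediction, the known labels can serve both as targets and as inputs to be propagated over the graph. Using them in both roles at once lets a network read off the answer. The *label trick* (Shi et al., 2021; Wang et al., 2021) avoids this by drawing a random split at each step, with one part used as input and the other as supervision.

The basic account of what this procedure optimizes is due to Wang et al. (2022). Their main theorem removes the randomness exactly, leaving a loss in which no node sees its own label, together with a ridge-type penalty. It requires a linear model and squared loss. For cross-entropy they prove only that the penalty is nonnegative. For nonlinear networks they describe the limits $\alpha\to0$ and $\alpha\to1$, and regard an explicit deterministic equivalent at intermediate $\alpha$ as infeasible.

The usual setting of the trick, a deep classifier at moderate $\alpha$, is therefore not covered. Does a two-term description survive there? If it is only approximate, what controls the error, and can the error be removed? Is the effect still a ridge penalty? We answer these questions as follows.

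- We express the objective of a deep smooth GNN through deterministic *deletion penalties*. Truncations have a sharp error bound that adapts to the degree of each node. For analytic networks we obtain an exact series at every $\alpha$ (Theorem 1). The linear identity is a special case in which the remainder after two terms vanishes.
- For linear models under cross-entropy, we identify the penalty, with a two-sided relative error bound, as a sum of Kullback–Leibler divergences (Theorem 2).
- For deep networks, ReLU included, we show that on high-degree graphs with few shared neighbors the leading effect is to smooth the first activation (Theorem 3).

The paper is theoretical and reports no experiments. Proofs are in Appendix A.

## 2 Background

The graph has $n$ nodes, adjacency matrix $A$, degree matrix $D$ and features $X$. Nodes $1,\dots,m$ are the training nodes, and the indices $i,j$ range over them. The indices $u,v$ range over all nodes. Labels $y_j$ are row vectors. The matrix $Y_j$ has $y_j$ in row $j$ and zeros elsewhere, and $Y_{tr}=\sum_jY_j$. Vector norms are Euclidean. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

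### 2.1 The Label Trick

As in the main theorem of Wang et al. (2022), revealed labels are rescaled by $1/\alpha$. Section 4.2 treats the unscaled variant.

**Definition 1 (label trick objective).** Let $\alpha\in(0,1)$ and $\rho=(1-\alpha)/\alpha$. Let $x_1,\dots,x_m$ be independent, with $x_j=1/\alpha=1+\rho$ with probability $\alpha$ and $x_j=0$ otherwise. For a network $f$ and a loss $\ell$, set
$$
\mathcal L(\rho)=\frac1{1-\alpha}\,\mathbb E\sum_{i:\,x_i=0}\ell\Big(y_i,\ f\big(X,\textstyle\sum_jx_jY_j\big)_i\Big).
$$

Each $x_j$ has mean $1$ and variance $\rho$. Put $g_i(x)=\ell\big(y_i,f(X,\sum_{j\ne i}x_jY_j)_i\big)$. The event $x_i=0$ has probability $1-\alpha$ and is independent of $g_i(x)$, so
$$
\mathcal L(\rho)=\sum_i\mathbb E\,g_i(x).\tag{1}
$$
At $\rho=0$, the right side is the *self-excluded loss* $\mathcal L_{se}=\sum_ig_i(\mathbf 1)$.

### 2.2 The Linear Theory

For the predictor $PXW_x+P(\sum_jx_jY_j)W$ and squared loss, Theorem 1 and Corollary 1 of Wang et al. (2022) give
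$$
\mathcal L(\rho)=\mathcal L_{se}+\rho\sum_i\sum_{j\ne i}P_{ij}^2\|y_jW\|^2.\tag{2}
$$
We have made one small correction. Their statement uses $\operatorname{diag}(P^\top P)$, which lets $i$ run over test nodes as well. To see that it should not, take a single edge with $P=A$, $m=1$, $y_1=1$ and no features. The objective is then $1$, whereas the printed formula gives $1+\rho W^2$.

Later work has applied the linear theory to implicit GNNs (Luo et al., 2022) and has designed leakage-free propagation for nonlinear operators (Hu et al., 2025). We know of no extension of (2) to nonlinear models.

### 2.3 Related Analyses of Random Masking

By (1), each node sees a form of input dropout. Exact dropout penalties are known for deep linear networks (Mianjy & Arora, 2019) and for masks placed after the last nonlinearity (Arora et al., 2021). Elsewhere the common tool is a second-order Taylor approximation in the noise (Wager et al., 2013; Wei et al., 2020; Fang et al., 2023). It can be inaccurate even for logistic regression (Helmbold & Long, 2015), where the underlying series can diverge (Schluter, 2019). We expand in the variance $\rho$ instead, and bound every remainder.

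Replacing masked sums by Gaussians is the fast dropout method of Wang & Manning (2013). The closest rigorous nonlinear result we know is that of Kolomvaki et al. (2026). They decompose the squared loss of a two-layer ReLU perceptron under Gaussian masks into a smoothed loss, a regularizer and a bounded error. Our results concern Bernoulli masks, arbitrary depth and general losses, and their errors decay with graph connectivity.

## 3 From Random Splits to Deterministic Penalties

We first define the penalties and the class of networks. The main theorem follows in Section 3.3. Sections 3.4 and 3.5 then treat cross-entropy and ReLU more closely.

### 3.1 Deletion Penalties

Deleting label $j$ moves $x_j$ from $1$ to $0$. The following operators record the Taylor remainders of that move. Let $\Delta_j^0g=g|_{x_j=1}$, and for $b\ge1$ let
$$
\Delta_j^bg=(-1)^{b+1}\Big[g|_{x_j=0}-\sum_{q=0}^b\frac{(-1)^q}{q!}\,\partial_j^qg|_{x_j=1}\Big].
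$$

**Definition 2 (deletion penalties).** For $k\ge0$, with the inner sum over nonnegative integers,
$$
R_k=\sum_i\ \sum_{b_1+\dots+b_m=k}\Delta_1^{b_1}\cdots\Delta_m^{b_m}g_i .
$$

Thus $R_0=\mathcal L_{se}$, and
$$
R_1=\sum_i\sum_{j\ne i}\big[g_i(\mathbf 1-e_j)-g_i(\mathbf 1)+\partial_jg_i(\mathbf 1)\big].\tag{3}
$$
The penalty $R_k$ contains no expectation and does not depend on $\alpha$. It uses the network and its derivatives only at inputs with at most $k+1$ labels deleted.

### 3.2 Smoothness along the Graph

Write the first affine layer as
$$
U(x)=B+P\Big(\sum_jx_jY_j\Big)W,\qquad\text{so that}\qquad U_u=B_u+\sum_jx_ja_{uj},\quad a_{uj}=P_{uj}\,y_jW.
$$
Here $B$ collects features and biases. Let $F_i(U)$ be the loss at node $i$ as a function of $U$. Every model has this form, since one may take $B=0$ and identity matrices for $P$ and $W$. We measure the label messages entering node $u$ by
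$$
\gamma_u=\sum_j\|a_{uj}\|^2,\qquad \varepsilon_u=\max_j\|a_{uj}\|,\qquad \eta_u=\max(\gamma_u,\varepsilon_u).
$$

For a map $\Psi$ between matrices, let $\Psi_v$ be row $v$ of the output. Let $\partial_u$ denote the derivative in row $u$ of the input. Derivatives carry the operator norm of multilinear maps.

**Definition 3 (profile).** Let $Q$ be a nonnegative matrix with row sums at most $1$. A smooth map $\Psi$ has *profile* $(K,Q)$ on a set $\mathcal Z$ if, for all $q\ge1$ and all $v,u_1$,
$$
\sum_{u_2,\dots,u_q}\ \sup_{Z\in\mathcal Z}\big\|\partial_{u_1}\cdots\partial_{u_q}\Psi_v(Z)\big\|\le K_q\,Q_{vu_1}.
$$
We write $K(\lambda)=\sum_{q\ge1}K_q\lambda^q/q!$. A profile *up to order $N$* requires only that $\Psi$ be $C^N$ and that the bound hold for $q\le N$.

Profiles can be read off from the architecture.

**Lemma 1.**

1. The layer $Z\mapsto B+\sum_tP_tZW_t$ has a profile with $K(\lambda)=\lambda\sum_t\|P_t\|_\infty\|W_t\|_2$.
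2. An entrywise activation $\sigma$ has a profile with $K_q=\sup|\sigma^{(q)}|$. If channels use different activations, take the largest of these values.
3. Softmax cross-entropy has a profile with $K(\lambda)=\lambda-\log(2-e^\lambda)$. Squared loss has one with $K(\lambda)=2r\lambda+\lambda^2$ on any set where the residuals have norm at most $r$.
4. Suppose $\Psi^{in}$ has profile $(K^{in},Q^{in})$ on $\mathcal Z$, and $\Psi^{out}$ has profile $(K^{out},Q^{out})$ on $\Psi^{in}(\mathcal Z)$. Then their composition has profile $(K^{out}\circ K^{in},\,Q^{out}Q^{in})$ on $\mathcal Z$.

This covers graph convolutions, mean aggregation with a separate root weight, skip connections and node-wise perceptrons. The constants $K_q$ depend on the depth, activations, loss and the norms in the lemma. They have no further dependence on the graph, the width or the number of classes.

For tanh, sigmoid, softplus and GELU, $\sigma'$ is analytic and bounded on a strip around the real axis. By Cauchy's estimates and Lemma 1, $K$ then has a positive radius of convergence.

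### 3.3 The Label Trick in Deep Networks

Given a profile $(K,Q)$ of $F=(F_1,\dots,F_m)$, put $\omega_u=\sum_iQ_{iu}$. Note that $\sum_u\omega_u\le m$. Define
$$
\mathcal E_k=\sum_u\omega_u\gamma_u\eta_u^{k-1},\qquad 
C_k=\sum_{p=1}^k\frac{e_{k,p}K_{k+p}}{p!},\qquad 
e_{k,p}=\sum_{\substack{b_1+\dots+b_p=k\\ b_t\ge1}}\ \prod_{t=1}^p\frac1{(b_t+1)!}.
$$

**Theorem 1.** Let $\alpha\in(0,1)$ be arbitrary.

**(a) Truncation.** Let $k\ge1$, and suppose $F$ has profile $(K,Q)$ up to order $2k$ on $U([0,1+\rho]^m)$. Then $|\mathcal L^{(k)}|\le k!\,C_k\mathcal E_k$ on $[0,\rho]$, and
$$
\Big|\mathcal L(\rho)-\sum_{l=0}^{k-1}\rho^lR_l\Big|\le C_k\,\rho^k\,\mathcal E_k.\tag{4}
$$

**(b) Exact form.** Suppose $F$ has profile $(K,Q)$ on $U([0,\infty)^m)$, with $K'(\lambda_0)<\infty$ for some $\lambda_0>0$. Let $\Lambda>0$ be an upper bound on $\max_u\sum_j\|a_{uj}\|$, and set
$$
\beta=\frac{\lambda_0}{4\Lambda},\qquad\theta=1-e^{-\rho/\beta},\qquad T_N=\frac1{N!}\sum_{k=1}^Nk!\,{N\brack k}\,\beta^kR_k,
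$$
where ${N\brack k}$ are the unsigned Stirling numbers of the first kind. Then
$$
\mathcal L(\rho)=\mathcal L_{se}+\sum_{N\ge1}\theta^NT_N,\qquad |T_N|\le m\,\lambda_0K'(\lambda_0).\tag{5}
$$

The cases $k=1,2$ of part (a) give the direct generalization of (2).

**Corollary 1.** Under the hypothesis of Theorem 1(a) with $k=2$, we have $|R_1|\le\frac{K_2}2\mathcal E_1$ and
$$
\Big|\mathcal L(\rho)-\mathcal L_{se}-\frac{1-\alpha}{\alpha}R_1\Big|\le\Big(\frac{K_3}6+\frac{K_4}8\Big)\Big(\frac{1-\alpha}\alpha\Big)^2\sum_u\omega_u\gamma_u\eta_u .
$$

**Remark 1.** For a linear model under squared loss, $K_3=K_4=0$ and the summand in (3) is $\|a_{ij}\|^2$. Corollary 1 is then exactly (2).

**Remark 2.** For $P=D^{-1}A$ and $\|y_jW\|\le1$, we have $\gamma_u,\eta_u\le1/d_u$, where $d_u$ is the degree. The error in (4) is then at most
$$
C_k\sum_u\omega_u\,(\rho/d_u)^k .
$$
So $\alpha$ need not be close to $1$, and a node of low degree matters only in proportion to its weight $\omega_u$. If all degrees are at least $d$, the penalty per training node is $O(\rho/d)$, and the error of the two-term form is $O(\rho^2/d^2)$.

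**Remark 3.** Part (b) needs no small parameter. It applies to every network built from the layers of Lemma 1 with the four activations above and cross-entropy loss. Stopping after $N$ terms leaves an error per training node of at most $\lambda_0K'(\lambda_0)\theta^{N+1}/(1-\theta)$. For fixed $\alpha$, depth and norm bounds, the objective per node is therefore determined to accuracy $\delta$ by inputs with $O(\log(1/\delta))$ labels deleted. A typical split deletes about $(1-\alpha)m$ labels. The rate is uniform in graph size, although it is slow when $\rho/\beta$ is large.

The next result shows that (4) is tight, and that an efficiently computable exact formula like (2) cannot be expected in general.

**Proposition 1.**

**(a)** For every $k\ge1$, every $\rho>0$ and every $d$-regular graph with $d>k$, there is a smooth model for which the left side of (4) is at least $e^{-\rho-k/d}(1-k/d)^k$ times the right side. In this model the right side is $C_km(\rho/d)^k$, with $C_k>0$ independent of $d$.

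**(b)** Fix an integer $q\ge1$. Computing $\mathcal L$ exactly is #P-hard under Turing reductions, even for $\alpha=\frac12$, a star graph, squared loss and predictions $\max(U_i,0)^q$.

The factor in (a) tends to $1$ as $d\to\infty$ and $\rho\to0$. Hence $C_k$ cannot be replaced by any smaller multiple of itself.

### 3.4 Cross-Entropy

A confident classifier can have a penalty far smaller than the additive error in (4). For linear models we can control the relative error instead.

Let $U_i$ be the logits of node $i$. Let $p_i$ be their softmax when only label $i$ is deleted, and $p_i^{-j}$ their softmax when labels $i$ and $j$ are deleted. Write $\operatorname{osc}(a)$ for the largest entry of $a$ minus the smallest, and set
$$
\mathcal K_i=\sum_{j\ne i}\mathrm{KL}\big(p_i\,\|\,p_i^{-j}\big),\qquad\delta_i=\max_{j\ne i}\operatorname{osc}(a_{ij}),\qquad\tau_i=\sum_{j\ne i}\operatorname{osc}(a_{ij})^2 .
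$$

**Theorem 2.** For a linear model under softmax cross-entropy, $R_1=\sum_i\mathcal K_i$ and $\mathcal L$ is nondecreasing in $\rho$. Moreover, for every $\alpha\in(0,1)$,
$$
\rho\sum_ie^{-\rho(\delta_i+\tau_i/4)}\,\mathcal K_i\ \le\ \mathcal L(\rho)-\mathcal L_{se}\ \le\ \rho\sum_ie^{\rho(\delta_i+2\tau_ie^{2\delta_i/\alpha})}\,\mathcal K_i .
$$

**Remark 4.** Theorem 2 of Wang et al. (2022) states that the middle quantity is nonnegative. Suppose $P$ is $D^{-1}A$ or $D^{-1/2}AD^{-1/2}$, all degrees are at least $d$, and $\operatorname{osc}(y_jW)\le w$. Then $\delta_i\le w/d$ and $\tau_i\le w^2/d$. For fixed $\alpha$ and $w$, the penalty is therefore $(1+O(1/d))\,\rho\sum_i\mathcal K_i$, uniformly in the features and the number of classes. It charges a prediction for depending on any single input label.

### 3.5 ReLU Networks

Theorem 1 needs derivatives that ReLU lacks, so we now expose one more layer. Write the loss at node $i$ as $H_i(Z)$, where
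$$
Z=B'+P'\sigma(U)W'
$$
and $\sigma$ is entrywise and $1$-Lipschitz. The map $H$ contains all remaining layers.

For a standard normal $\zeta$, let $\bar\sigma(\mu,S)=\mathbb E\,\sigma(\mu+S\zeta)$. For ReLU this equals $\mu\Phi(\mu/S)+S\varphi(\mu/S)$, with $\Phi$ and $\varphi$ the normal distribution function and density. Applying squares, roots and $\bar\sigma$ entrywise, define
$$
\mu^i_u=B_u+\sum_{j\ne i}a_{uj},\qquad S^i_u=\Big(\rho\sum_{j\ne i}a_{uj}^2\Big)^{1/2},\qquad
\bar{\mathcal L}=\sum_iH_i\big(B'+P'\bar\sigma(\mu^i,S^i)W'\big).
$$
This is the self-excluded loss of the same network with only its first activation smoothed. Let $\bar\varepsilon_u$ be the norm of the entrywise maximum $\max_j|a_{uj}|$, and let
$$
\nu_v^2=\|W'\|_2^2\sum_j\Big(\sum_u|P'_{vu}|\,\|a_{uj}\|\Big)^2 .
$$
In the next theorem, $K$, $Q$ and $\omega$ refer to $H$.

**Theorem 3.**

**(a)** Suppose $|H_i(Z)-H_i(\tilde Z)|\le K_1\sum_vQ_{iv}\|Z_v-\tilde Z_v\|$ for all $i,Z,\tilde Z$. Then
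$$
|\mathcal L-\bar{\mathcal L}|\le K_1\sum_v\omega_v\Big[\sqrt\rho\,\nu_v+\frac{\|W'\|_2}{\alpha}\sum_u|P'_{vu}|\,\bar\varepsilon_u\Big].
$$

**(b)** Suppose $H$ has profile $(K,Q)$ up to order $2$ on all inputs, and $\sigma\in C^3$ with $|\sigma'''|\le M$. Then
$$
|\mathcal L-\bar{\mathcal L}|\le\rho\sum_v\omega_v\Big[\frac{K_2}2\nu_v^2+\frac{K_1M\|W'\|_2}{3\alpha}\sum_u|P'_{vu}|\,\gamma_u\varepsilon_u\Big].
$$

ReLU graph convolutional networks of any depth satisfy the hypothesis of (a) under cross-entropy. One takes $K_1=2\prod_l\|P_l\|_\infty\|W_l\|_2$ over the remaining layers. The matrix $Q$ consists of the training rows of the product of the matrices $|P_l|/\|P_l\|_\infty$.

**Remark 5.** Consider a $d$-regular graph in which distinct nodes share at most $\kappa$ neighbors. The hypercube, with $\kappa=2$, is an example. Take $P=P'=A/d$, one-hot labels, and $\|W\|_F,\|W'\|_2\le1$. Then
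$$
\gamma_u,\ \varepsilon_u,\ \bar\varepsilon_u\le\frac1d,\qquad\nu_v^2\le\sum_j\big((P^2)_{vj}\big)^2\le\frac{1+\kappa}{d^2}.
$$
With $\alpha$, $\kappa$ and the constants fixed, the error per training node is $O(1/d)$ in (a) and $O(1/d^2)$ in (b).

**Remark 6.** Smoothing can have a larger effect than these errors. In the setting of Remark 5, let $m=n$ and use one hidden channel. Take $y_jW=1$, $B_u=-1$, $B'=0$, $W'=1$ and $H_i(Z)=\log(1+e^{-Z_i})$. Every neighbor $u$ of $i$ has $\mu_u^i=-1/d$ and $(S_u^i)^2=\rho(d-1)/d^2$. Theorem 3 gives
$$
\frac{\mathcal L-\mathcal L_{se}}m=
\begin{cases}-\sqrt{\rho/(8\pi d)}+O(1/d)&\text{for ReLU},\\[2pt] -\rho/(24d)+O(1/d^2)&\text{for softplus}.\end{cases}
$$
By comparison, the ridge penalty (2) of a two-layer linear model on the same graph is $O(1/d^2)$ per node. The linear theory can thus mispredict both the order and the sign of the effect. That dropout penalties can be negative was observed by Helmbold & Long (2018).

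## 4 Further Uses of the Expansion

### 4.1 Self-Exclusion from a Few Forward Passes

Evaluating $\mathcal L_{se}$ directly for a deep nonlinear network takes one forward pass per training node. Theorem 1 justifies Richardson extrapolation as a substitute. If its part (a) applies with $k\rho$ in place of $\rho$, then
$$
\Big|\mathcal L_{se}-\sum_{l=1}^k(-1)^{l+1}\binom kl\mathcal L(l\rho)\Big|\le k!\,C_k\rho^k\mathcal E_k .
$$
Indeed, the left side is the absolute value of a $k$-th finite difference. It therefore equals $\rho^k|\mathcal L^{(k)}(t)|$ for some $t\in[0,k\rho]$.

One masked pass gives an unbiased estimate of each $\mathcal L(l\rho)$. In the setting of Remark 2, $k$ passes thus estimate $\mathcal L_{se}/m$ with bias $O((\rho/d)^k)$. We make no claim about the variance.

### 4.2 Matching Training and Inference

Suppose the map from $U$ to the predictions has profile $(K,Q)$ up to order $2$ on $U([0,1+\rho]^m)$. Apply the proof of Theorem 1(a), with $k=1$, to each unit linear functional of the prediction at a test node $v$. This gives
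$$
\Big\|\mathbb E\,f\big(X,\textstyle\sum_jx_jY_j\big)_v-f(X,Y_{tr})_v\Big\|\le\dfrac{K_2}2\,\rho\sum_uQ_{vu}\gamma_u .
$$
The mean prediction during training is therefore close to the one used at inference whenever the label messages are diffuse.

The trick without rescaling is the rescaled trick with $W$ replaced by $\alpha W$, so all our results apply to it. Its mean prediction is close to $f(X,\alpha Y_{tr})$. This suggests multiplying the input labels by $\alpha$ at inference.

## 5 Conclusion

The deterministic description of the label trick extends well beyond linear regression. For smooth networks, the self-excluded loss and the deletion penalties approximate the objective with a sharp, degree-dependent error. For analytic networks they recover it exactly at every splitting probability.

Two limitations remain. The profile constants are worst-case bounds and can grow exponentially with depth. For ReLU we obtain a leading-order surrogate rather than a full expansion, and our guarantee that its error is of lower order uses the sparsity of shared neighbors.

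## A Proofs

### A.1 Proof of Lemma 1

1. The derivative of output row $v$ in input row $u$ has norm at most $\sum_t|(P_t)_{vu}|\,\|W_t\|_2$. Divide by $K_1$ to obtain $Q_{vu}$, taking $Q=0$ if $K_1=0$. Higher derivatives vanish.

2. Take $Q=I$. The $q$-th derivative within a row sends $(h_1,\dots,h_q)$ to the entrywise product $\sigma^{(q)}(z)\odot h_1\odot\dots\odot h_q$. Its norm is at most $\sup|\sigma^{(q)}|\prod_l\|h_l\|$.

3. Take $Q_{iu}=\mathbf 1\{i=u\}$. The squared loss is immediate. Cross-entropy equals $\operatorname{lse}(z)-\langle y,z\rangle$, where $\operatorname{lse}(z)=\log\sum_ce^{z_c}$ and $y$ is a probability vector. The $q$-th derivative of $\operatorname{lse}$ in unit directions $h_1,\dots,h_q$ is the joint cumulant of $h_{1c},\dots,h_{qc}$ for $c\sim\operatorname{softmax}(z)$. These variables lie in $[-1,1]$. The moment–cumulant formula bounds the cumulant by $\sum_\pi(|\pi|-1)!$, summed over set partitions of $\{1,\dots,q\}$. The exponential generating function of these bounds is $\sum_{p\ge1}(e^\lambda-1)^p/p=-\log(2-e^\lambda)$. The linear term contributes $\lambda$.

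4. Let $M^{out}$ and $M^{in}$ denote the suprema in Definition 3. By Faà di Bruno's formula, the derivative of output row $v$ in rows $u_1,\dots,u_q$ has norm at most
$$
\sum_{\pi=\{I_1,\dots,I_p\}}\ \sum_{w_1,\dots,w_p}M_v^{out}(w_1,\dots,w_p)\prod_{t=1}^pM^{in}_{w_t}\big((u_l)_{l\in I_t}\big),
$$
where the blocks are numbered so that $1\in I_1$. Sum over $u_2,\dots,u_q$. The first block contributes at most $K^{in}_{|I_1|}Q^{in}_{w_1u_1}$, and each other block at most $K^{in}_{|I_t|}$. Summing next over $w_2,\dots,w_p$, and then over $w_1$, gives
$$
(Q^{out}Q^{in})_{vu_1}\sum_\pi K^{out}_{|\pi|}\prod_{I\in\pi}K^{in}_{|I|}.
$$
The last sum is the coefficient of $\lambda^q/q!$ in $K^{out}\circ K^{in}$. ∎

### A.2 Differentiating in the Splitting Parameter

For a function $h$ of one variable and $s\ge1$, define
$$
J_s^0h=\Big(1-\frac1s\Big)h(0)+\frac{h(s)}s,\qquad J_s^bh=\frac1{b!}\int_0^1w^b\,h^{(b+1)}(ws)\,dw\quad(b\ge1).
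$$
Write $J^b_{j,s}$ for this operator acting on coordinate $j$.

**Lemma 2.** Let $g\in C^{2k}([0,1+\rho]^m)$. For $t\in[0,\rho]$, let $G(t)=\mathbb E\,g(x)$, where the $x_j$ are independent and equal $1+t$ with probability $1/(1+t)$ and $0$ otherwise. Then, for $l\le k$,
$$
\frac{G^{(l)}(t)}{l!}=\sum_{b_1+\dots+b_m=l}J^{b_1}_{1,1+t}\cdots J^{b_m}_{m,1+t}\,g.\tag{6}
$$
Moreover, $J_1^b=\Delta^b$ for all $b\ge0$. For $b\ge1$:

- (i) $J^b_sh$ is the integral of $h^{(b+1)}$ against a positive measure on $[0,s]$ of mass $1/(b+1)!$.
- (ii) $J^b_sh$ is the integral of $h^{(b)}$ against a signed measure on $[0,s]$ of total variation at most $2/b!$.

*Proof.* We have $J_s^0h=h(0)+\int_0^1h'(ws)\,dw$. Differentiating under the integral gives $\frac1{b!}\partial_s^bJ^0_sh=J^b_sh$.

Give each coordinate its own parameter, and consider $J^0_{1,s_1}\cdots J^0_{m,s_m}g$. This is a $C^{2k}$ function of $(s_1,\dots,s_m)$, and it equals $G(t)$ when every $s_j=1+t$. The multinomial chain rule gives (6). Each term uses at most $2l$ derivatives of $g$.

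The identity $J^0_1=\Delta^0$ is immediate. For $b\ge1$, the identity $J^b_1=\Delta^b$ is Taylor's formula about $1$, evaluated at $0$, with integral remainder. Claim (i) follows from the definition. For (ii), integrate by parts:
$$
J_s^bh=\frac1{b!\,s}\Big[h^{(b)}(s)-b\int_0^1w^{b-1}h^{(b)}(ws)\,dw\Big].\qquad∎
$$

Below, $G_i$ is the function $G$ associated with $g_i$. By (1) and Lemma 2, $\mathcal L=\sum_iG_i$ and $\mathcal L^{(l)}(0)=l!\,R_l$.

### A.3 Proof of Theorem 1

Let $M_i(u_1,\dots,u_q)=\sup\|\partial_{u_1}\cdots\partial_{u_q}F_i\|$, which is symmetric in its arguments. The function $g_i$ is $F_i\circ U$ with $x_i$ fixed at $0$, and $U$ is affine. Hence
$$
\sup|\partial_{j_1}\cdots\partial_{j_q}g_i|\le\sum_{u_1,\dots,u_q}M_i(u_1,\dots,u_q)\prod_{l=1}^q\|a_{u_lj_l}\|.\tag{7}
$$

**Part (a).** A multi-index in (6) with $p$ nonzero entries can be listed in $p!$ ways as distinct indices $j_1,\dots,j_p$ with positive values $b_1,\dots,b_p$. The operator $J^0_s$ is an average. By Lemma 2(i), throughout $[0,\rho]$,
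$$
\frac{|G_i^{(k)}|}{k!}\le\sum_{p=1}^k\frac1{p!}\sum_{\substack{b_1+\dots+b_p=k\\ b_t\ge1}}\frac{\Sigma_i(b)}{\prod_t(b_t+1)!},\qquad
\Sigma_i(b)=\sum_{\substack{j_1,\dots,j_p\\ \text{distinct}}}\sup\big|\partial_{j_1}^{b_1+1}\cdots\partial_{j_p}^{b_p+1}g_i\big|.\tag{8}
$$

Fix $p$ and $b$, and put $q=k+p$. Split $\{1,\dots,q\}$ into blocks $I_1,\dots,I_p$ of sizes $b_t+1$. Apply (7) and drop the distinctness condition:
$$
\Sigma_i(b)\le\sum_{u_1,\dots,u_q}M_i(u_1,\dots,u_q)\prod_{t=1}^p\Big(\sum_j\prod_{l\in I_t}\|a_{u_lj}\|\Big).
$$

Set $\chi_u=\gamma_u\eta_u^{k-1}$. Since $\varepsilon_u\le\eta_u$ and $\gamma_u\le\eta_u$, for $1\le b\le k$ we have
$$
\sum_j\|a_{uj}\|^{b+1}\le\gamma_u\eta_u^{b-1}\le\chi_u^{b/k}.
$$
For $l\in I_t$, put $\vartheta_l=b_t/(k(b_t+1))$. These exponents sum to $1$. Hölder's inequality within each block, followed by the weighted arithmetic–geometric mean inequality, gives
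$$
\prod_{t}\Big(\sum_j\prod_{l\in I_t}\|a_{u_lj}\|\Big)\le\prod_{l=1}^q\chi_{u_l}^{\vartheta_l}\le\sum_{l=1}^q\vartheta_l\,\chi_{u_l}.
$$

By the symmetry of $M_i$ and Definition 3, it follows that $\Sigma_i(b)\le K_{k+p}\sum_uQ_{iu}\chi_u$. Substitute this into (8) and sum over $i$. We obtain $|\mathcal L^{(k)}|\le k!\,C_k\mathcal E_k$, and Taylor's theorem gives (4).

Corollary 1 follows from $C_1=K_2/2$ and $C_2=K_3/6+K_4/8$.

**Part (b).** We continue $\mathcal L$ analytically and re-expand it in a new variable. This device is classical, and Barvinok (2016) uses it in a similar way for partition functions.

Use Lemma 2(ii) in (6), and then (7). For all $t\ge0$ and $k\ge1$,
$$
\frac{|G_i^{(k)}(t)|}{k!}\le2^k\sum_{b_1+\dots+b_m=k}\frac{\sup|\partial_1^{b_1}\cdots\partial_m^{b_m}g_i|}{b_1!\cdots b_m!}=\frac{2^k}{k!}\sum_{j_1,\dots,j_k}\sup|\partial_{j_1}\cdots\partial_{j_k}g_i|\le\frac{(2\Lambda)^kK_k}{k!}.\tag{9}
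$$

Since $2\Lambda\cdot2\beta=\lambda_0$, the Taylor series of $\mathcal L$ at any $t\ge0$ converges on the complex disc of radius $2\beta$ about $t$. By (9) and the Lagrange remainder, it agrees with $\mathcal L$ on the part of $[0,\infty)$ inside that disc. Two overlapping discs share an interval of $[0,\infty)$, so their series agree on the overlap. Thus $\mathcal L$ extends analytically to the convex set
$$
\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,\infty))<2\beta\}.
$$
Differentiating the series and using (9) gives $|\mathcal L'|\le2\Lambda mK'(\lambda_0)$ on $\Omega$.

For $|z|<1$, the number $-\beta\log(1-z)$ has real part greater than $-\beta\log2$. Its imaginary part is less than $\beta\pi/2$ in absolute value. It therefore lies in $\Omega$, because $(\log2)^2+\pi^2/4<4$. Hence
$$
\psi(z)=\mathcal L\big(-\beta\log(1-z)\big)-\mathcal L(0)
$$
is analytic on the unit disc. Integrating $\mathcal L'$ along a segment from $0$ gives
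$$
|\psi(z)|\le\tfrac12m\lambda_0K'(\lambda_0)\,|\log(1-z)|.
$$

The standard identity $(-\log(1-z))^k=k!\sum_N{N\brack k}z^N/N!$ shows that $T_N$ is the $N$-th Taylor coefficient of $\psi$. Apply Parseval's identity on circles whose radius tends to $1$:
$$
\sum_{N\ge1}|T_N|^2\le\Big(\tfrac12m\lambda_0K'(\lambda_0)\Big)^2\sum_{N\ge1}\frac1{N^2}\le\big(m\lambda_0K'(\lambda_0)\big)^2 .
$$
Finally, $\theta\in(0,1)$ and $-\beta\log(1-\theta)=\rho$. Evaluating $\psi$ at $\theta$ gives (5). ∎

### A.4 Proof of Proposition 1

**(a)** Take $m=n$, all labels equal to $1$, $P=A/d$, $W=1$ and $B=0$. Use predictions $1+e^{U_i/2}$ and squared loss, so that $F_i(U)=e^{U_i}$. On $U([0,1+\rho]^m)$ this has a profile with $K_q=e^{1+\rho}$ and $Q=I$. Since $\gamma_u=\eta_u=1/d$, we have $\mathcal E_k=md^{-k}$.

The function $g_i$ is the product of $h(x_j)=e^{x_j/d}$ over the $d$ neighbors of $i$. Jensen's inequality gives $J^0_sh\ge e^{1/d}$. Lemma 2(i) gives $J^b_sh\ge d^{-b-1}/(b+1)!$ for $b\ge1$. By (6), for $t\in[0,\rho]$,
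$$
\frac{\mathcal L^{(k)}(t)}{k!}\ge m\sum_{p=1}^k\binom dp\,e^{1-p/d}\,d^{-k-p}\,e_{k,p}\ge e^{-\rho-k/d}\Big(1-\frac kd\Big)^kC_k\,\mathcal E_k .
$$
The last step uses $\binom dp\ge d^p(1-k/d)^k/p!$. The Lagrange form of the remainder proves the claim.

**(b)** We reduce from the #P-hard knapsack counting problem: given positive integers $y_1,\dots,y_d,T$ in binary, count the subsets with sum at most $T$. Van den Broeck et al. (2021) use a related counting reduction for expectations of logistic models.

Give the leaves of a star the labels $y_j$ and give its center the label $0$. Let every node be a training node. Take $P=A$ and $W=\frac12$, with $B=-b$ at the center and $B=0$ at the leaves. Every leaf predicts $0$, so
$$
\mathcal L=\sum_jy_j^2+\mathbb E\max(S-b,0)^{2q},
$$
where $S$ is the sum of a uniformly random subset of the leaf labels.

For $b\in[T,T+1]$, the expectation equals $\mathbb E[(S-b)^{2q}\mathbf 1\{S>T\}]$. This is a polynomial in $b$ of degree at most $2q$, whose coefficient of $b^{2q}$ is $\Pr(S>T)$. Interpolation from $2q+1$ rational values of $b$ recovers the count. ∎

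### A.5 Proof of Theorem 2

We compare Hessians multiplicatively, in the spirit of Bach (2010). Fix $i$ and abbreviate $a_j=a_{ij}$, $\delta=\delta_i$ and $\tau=\tau_i$. Let $z=B_i+\sum_{j\ne i}a_j$.

At logits $z'$ with softmax $p$, the second derivative of the loss in direction $a_j$ is
$$
V_j(z')=\min_{\mu\in\mathbb R}\sum_cp_c(a_{jc}-\mu)^2=\sum_{c<c'}p_cp_{c'}(a_{jc}-a_{jc'})^2 .
$$
It lies in $[0,\operatorname{osc}(a_j)^2/4]$. Let $\Xi_j=\sum_{l\ne i,j}(x_l-1)a_l$, with the $x_l$ drawn at parameter $t$. By (6),
$$
G_i'(t)=\sum_{j\ne i}\int_0^1w\ \mathbb E\,V_j\big(z-(1-w)a_j+wta_j+\Xi_j\big)\,dw\ \ge0.\tag{10}
$$
This proves monotonicity. The summand in (3) is
$$
\operatorname{lse}(z-a_j)-\operatorname{lse}(z)+\langle p_i,a_j\rangle=\mathrm{KL}(p_i\,\|\,p_i^{-j}),
$$
so $G_i'(0)=\mathcal K_i$. It remains to bound the effect of the two shifts in (10) that vanish at $t=0$.

*The deterministic shift.* Adding $wta_j$ to the logits multiplies each class probability by a factor in $[e^{-t\delta},e^{t\delta}]$. By the first expression for $V_j$, the same holds for $V_j$.

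*The random shift.* Fix $z'$ with softmax $p$. Let $\bar\Xi=\Xi_j-\langle p,\Xi_j\rangle\mathbf 1$ and $N=\log\sum_cp_ce^{\bar\Xi_c}$. Jensen's inequality gives $N\ge0$. Adding $\Xi_j$ to $z'$ multiplies $p_cp_{c'}$ by
$$
\Theta_{cc'}=\exp\big(\bar\Xi_c+\bar\Xi_{c'}-2N\big).
$$

For the lower bound, note that $\mathbb EN=\mathbb E\operatorname{lse}(z'+\Xi_j)-\operatorname{lse}(z')$. With $z'$ held fixed, this vanishes at $t=0$. By (6) and Lemma 2(i), its derivative in $t$ is at most $\frac12\sum_l\operatorname{osc}(a_l)^2/4\le\tau/8$. Hence $\mathbb EN\le t\tau/8$. Since $\mathbb E\bar\Xi=0$, Jensen's inequality gives $\mathbb E\,\Theta_{cc'}\ge e^{-t\tau/4}$.

For the upper bound, write $\bar\Xi_c+\bar\Xi_{c'}=\sum_l\phi_l(x_l-1)$, where $|\phi_l|\le2\operatorname{osc}(a_l)$. For $t\le\rho$, the variable $x_l-1$ has mean $0$, variance $t$ and absolute value at most $1/\alpha$. Using $N\ge0$, independence and $e^y\le1+y+\frac12y^2e^{|y|}$, we get
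$$
\mathbb E\,\Theta_{cc'}\le\prod_l\Big(1+\tfrac12t\phi_l^2e^{2\delta/\alpha}\Big)\le\exp\big(2t\tau e^{2\delta/\alpha}\big).
$$

The second expression for $V_j$ is a nonnegative combination of the products $p_cp_{c'}$, so both bounds pass to $\mathbb E\,V_j$. Combining the two shifts in (10) yields
$$
e^{-t(\delta+\tau/4)}\,\mathcal K_i\le G_i'(t)\le e^{t(\delta+2\tau e^{2\delta/\alpha})}\,\mathcal K_i .
$$
Replace $t$ by $\rho$ in the exponents, integrate over $[0,\rho]$, and sum over $i$. ∎

### A.6 Proof of Theorem 3

We use two known results.

- *Efron–Stein inequality.* For a function $h$ of independent variables, $\operatorname{Var}h\le\sum_j\mathbb E\operatorname{Var}_jh$. Here $\operatorname{Var}_j$ is the variance in coordinate $j$ with the others fixed.
- *Goldstein (2010).* Let the $X_j$ be independent and centered, with total variance $S^2>0$. The $L^1$ distance between the distribution functions of $\sum_jX_j/S$ and $\zeta$ is at most $S^{-3}\sum_j\mathbb E|X_j|^3$. Equivalently, every $1$-Lipschitz $h$ satisfies $|\mathbb Eh(\sum_jX_j)-\mathbb Eh(S\zeta)|\le S^{-2}\sum_j\mathbb E|X_j|^3$.

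Fix $i$ and set $x_i=0$. Put $\bar Z=B'+P'\bar\sigma(\mu^i,S^i)W'$. By (1), it suffices to bound the two terms in
$$
|\mathbb EH_i(Z)-H_i(\bar Z)|\le|\mathbb EH_i(Z)-H_i(\mathbb EZ)|+|H_i(\mathbb EZ)-H_i(\bar Z)|\tag{11}
$$
and then sum over $i$.

*The first term.* Changing $x_j$ from $0$ to $1/\alpha$ moves $Z_v$ by at most $\alpha^{-1}\|W'\|_2\sum_u|P'_{vu}|\,\|a_{uj}\|$. Apply Efron–Stein in each channel and add. Since $\alpha(1-\alpha)/\alpha^2=\rho$, this gives
$$
\mathbb E\|Z_v-\mathbb EZ_v\|^2\le\rho\,\nu_v^2 .
$$
In case (a), the first term of (11) is therefore at most $K_1\sqrt\rho\sum_vQ_{iv}\nu_v$.

In case (b), expand $H_i$ to second order about $\mathbb EZ$. The linear term has mean zero. With $M_i(v,v')=\sup\|\partial_v\partial_{v'}H_i\|$, the expected remainder is at most
$$
\frac12\sum_{v,v'}M_i(v,v')\,\rho\,\nu_v\nu_{v'}\le\frac{K_2}2\,\rho\sum_vQ_{iv}\nu_v^2 .
$$
Here we used the symmetry of $M_i$ and $2\nu_v\nu_{v'}\le\nu_v^2+\nu_{v'}^2$.

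*The second term.* The hypothesis of (b) implies the Lipschitz condition of (a). In both cases the second term of (11) is thus at most
$$
K_1\|W'\|_2\sum_vQ_{iv}\sum_u|P'_{vu}|\,\|E_u\|,\qquad E_u=\mathbb E\,\sigma(U_u)-\bar\sigma(\mu_u^i,S_u^i).
$$
In channel $c$, the difference $U_{uc}-\mu^i_{uc}$ is the sum over $j\ne i$ of the independent centered variables $X_j=(x_j-1)a_{ujc}$. Their total variance is $(S^i_{uc})^2$, and $|X_j|\le|a_{ujc}|/\alpha$. If the variance is zero, then $E_{uc}=0$. Otherwise Goldstein's bound gives $|E_{uc}|\le\alpha^{-1}\max_j|a_{ujc}|$. Hence $\|E_u\|\le\bar\varepsilon_u/\alpha$, which proves (a).

For (b) we use Lindeberg's replacement argument. Replace the $X_j$, one at a time, by independent centered Gaussians with the same variances. The first two moments match at each step, so Taylor's theorem gives
$$
|E_{uc}|\le\frac M6\sum_j|a_{ujc}|^3\big(\mathbb E|x_j-1|^3+\rho^{3/2}\,\mathbb E|\zeta|^3\big)\le\frac{M\rho}{3\alpha}\sum_j|a_{ujc}|^3 .
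$$
The last step uses $\mathbb E|x_j-1|^3\le\rho/\alpha$, $\mathbb E|\zeta|^3\le2$ and $2\sqrt\rho\le1+\rho=1/\alpha$. Taking the Euclidean norm over channels gives
$$
\|E_u\|\le\frac{M\rho}{3\alpha}\sum_j\|a_{uj}\|^3\le\frac{M\rho}{3\alpha}\,\gamma_u\varepsilon_u ,
$$
which proves (b). ∎
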